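# Solving Infinite Horizon Problems at a Random Interest Rate: The Exact Query Exponent When First Period Costs Are Separated

Claude

*Autonomous unpublished manuscript*

**Abstract** Algorithms for discounted infinite horizon optimization (IHO) stop when the optimal first decision is unique, and uniqueness is regarded as the typical case. We determine how much work that case requires when the costs are chosen adversarially and the interest rate is then drawn at random. Decisions take $p$ values, costs are geometrically bounded, and distinct first decisions have normalized first period costs at least $g$ apart. The growth-adjusted discount factor has a density bounded above and away from zero on an interval with right endpoint $b<1$. Let $\theta=\log p/\log(1/b)$, and let $m$ be the largest order of contact at $b$ that the separation permits between two total costs. For $m\ge1$, and $g$ outside one exceptional sequence, the best expected number of cost queries for finding an $\varepsilon$-optimal first decision has exponent $\max\{0,\theta-1/\mu\}$ in $1/\varepsilon$. Here
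$$1+\theta\mu=(1+\theta)^{\lceil m/2\rceil}(1-\theta)^{-\lfloor m/2\rfloor},$$
except that $\mu=\infty$ when $\theta\ge1$ and $m\ge2$. Exact solution takes finite expected work if $\theta\mu<1$. If $\theta\mu>1$, a single problem forces infinite expected work on every algorithm.

**Keywords** Infinite horizon optimization · Query complexity · Smoothed analysis · Zeros of power series

## 1 Introduction

A planner who faces an unbounded horizon can inspect only finitely many costs before making the first decision. Planning horizon methods show that finitely many suffice when the optimum is unique [1]. Ties can occur, and they have been handled by perturbing the costs or by tie-breaking rules [9,10]. They can also be addressed through the interest rate: under a countability hypothesis, the optimum is unique for almost every rate [1]. Such statements leave open how long the planner should expect to compute, because near ties are expensive even when exact ties have probability zero.

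Kiatsupaibul, Smith and Zabinsky [7] treat problems whose costs may depend on the whole decision history. They encode such a problem as a Hölder function on an interval and sample it on successively finer grids. Their algorithm terminates when the optimal first decision is unique, which they describe as almost always true. We ask how far this guarantee can be improved, by any algorithm, when "almost always" refers to a random interest rate and the work is averaged over that rate. This is a smoothed analysis in the sense of [13], with only one number perturbed.

We answer the question for problems whose first period costs are separated by a fixed amount, apart from a sequence of exceptional amounts. The benchmark is $\varepsilon^{-\theta}$ queries for accuracy $\varepsilon$, the cost of exhaustive search and the worst case cost of optimistic planning [6]. We prove that a random rate lowers the optimal exponent from $\theta$ to exactly $\max\{0,\theta-1/\mu\}$. Ordinary branch and bound attains this exponent. The lower bound holds for randomized algorithms, including those that sample the one dimensional objective of [7].

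The proof determines how likely it is that the best strategy following one first decision nearly ties with a given strategy following another. With independently perturbed cost coefficients, such questions are answered by winner gap estimates [3]. With a random rate, they concern small values of power series with bounded coefficients. The established tool there is transversality [12], including its higher order form [5], and the possible multiple zeros are studied in [2,11]. Transversality and a union bound over strategies give probability at most $\varepsilon^{1/m-\theta-o(1)}$, which is vacuous for $\theta\ge1/m$. We show that the true exponent is $1/\mu$, which is positive for every $\theta<1$. The upper bound uses the classical Newton polygon, and the matching example uses Abel–Gontcharoff interpolation [4]. To our knowledge, neither exponent was previously known.

## 2 Mathematical Model

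We use the model of [7] with $p\ge2$ decisions per period. The feasible set $S$ is a nonempty closed subset of $\{0,\dots,p-1\}^{\mathbb N}$. Strategy $s$ incurs the undiscounted cost $c(s,n)$ in period $n\ge1$. Fix $B>0$, $\gamma>-1$ and $0<g\le1$. We make three assumptions, of which the first two are those of [7].

1. The cost $c(s,n)$ is determined by $s_1,\dots,s_n$.
2. We have $|c(s,n)|\le B(1+\gamma)^n$.
3. If $s_1\ne t_1$, then $|c(s,1)-c(t,1)|\ge 2B(1+\gamma)g$.

Let $\mathcal P(g)$ be the class of these problems. Assumption 3 prevents two first decisions from being copies of one another, which would make them tie at every rate.

For an interest rate $r>\gamma$, let $\beta=(1+\gamma)/(1+r)$. Define
$$a_n(s)=\frac{c(s,n+1)}{2B(1+\gamma)^{n+1}},\qquad F_s(x)=\sum_{n=0}^\infty a_n(s)x^n .$$
Then $|a_n(s)|\le1/2$, and the total discounted cost of $s$ is $2B\beta F_s(\beta)$. The IHO problem is therefore

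**Program 1**
$$\min F_s(\beta)\quad\text{s.t.}\quad s\in S.$$

For a feasible first decision $i$, let $V_i(x)=\min\{F_s(x):s\in S,\ s_1=i\}$, and let $V=\min_iV_i$. We call $i$ *$\varepsilon$-optimal* if $V_i(\beta)\le V(\beta)+\varepsilon$.

A *node of level $n$* is a string $u$ of $n+1$ decisions. A *query* at $u$ reports whether some $s\in S$ begins with $u$ and, if so, returns $a_n(s)$. An algorithm knows $\beta$ and the parameters of the class, and may be adaptive and randomized. It is *$\varepsilon$-admissible* if, for every problem in $\mathcal P(g)$ and every $\beta$, it returns an $\varepsilon$-optimal first decision with probability at least $2/3$. For $\varepsilon=0$, we require this only when the optimal first decision is unique.

After the problem is fixed, $\beta$ is drawn from a density on $[b_0,b]\subset(0,1)$ that lies between two positive constants. A uniformly distributed interest rate is an example. The quantity of interest is
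$$Q(\varepsilon)=\inf_{\varepsilon\text{-admissible algorithms}}\ \sup_{\mathcal P(g)}\ \mathbb E[\text{number of queries}].$$

Two parameters govern $Q$. The first is $\theta=\log p/\log(1/b)$. For the second, let $\Gamma_k$ be the supremum of $|h(0)|$ over real series $h(x)=\sum_{n\ge0} h_nx^n$ that satisfy $|h_n|\le1$ for $n\ge1$ and have a zero of order at least $k$ at $b$. Then $\Gamma_1=b/(1-b)$, and $\Gamma_k$ is nonincreasing. It tends to zero, since otherwise a coefficientwise limit would be a nonzero series with a zero of infinite order.

If $g>\Gamma_1$, the decision with the smallest first period cost is always optimal. For every other $g$ outside the sequence $(\Gamma_k)$, there is a unique $m\ge1$ with
$$\Gamma_{m+1}<g<\Gamma_m. \tag{1}$$

For $0<\vartheta<1$, define
$$\mu_m(\vartheta)=\frac1\vartheta\left(\frac{(1+\vartheta)^{\lceil m/2\rceil}}{(1-\vartheta)^{\lfloor m/2\rfloor}}-1\right). \tag{2}$$
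This is a power series in $\vartheta$ with nonnegative coefficients and constant term $m$. For $m\ge2$ it is strictly increasing. We set $\mu=\mu_m(\theta)$ if $\theta<1$. If $\theta\ge1$, we set $\mu=1$ for $m=1$ and $\mu=\infty$ for $m\ge2$.

**Theorem 1** *Suppose that (1) holds. Then*
$$\lim_{\varepsilon\downarrow0}\frac{\log(1+Q(\varepsilon))}{\log(1/\varepsilon)}=\max\Big\{0,\ \theta-\frac1\mu\Big\}.$$
*If $\theta\mu<1$, then $Q(0)<\infty$. If $\theta\mu>1$, there is one problem in $\mathcal P(g)$ on which every $0$-admissible algorithm has an infinite expected number of queries. When $\mu<\infty$, that problem has a unique optimal first decision for almost every $\beta$.*

The proof is completed in Section 5. Throughout, $|E|$ is the Lebesgue outer measure of $E$. The letter $C$ denotes positive constants that depend only on $p,b_0,b,g,m$ and the bounds on the density.

## 3 An Upper Bound on the Probability of a Near Tie

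We begin with two lemmas. The first is the transversality supplied by Assumption 3.

**Lemma 1** *Suppose $g>\Gamma_{m+1}$. There is $\kappa_0>0$ such that every series $h$ with coefficients in $[-1,1]$ and $|h(0)|\ge g$ satisfies*
$$\max_{0\le k\le m}|h^{(k)}(x)|/k!\ge\kappa_0\quad\text{for all }x\in[b_0,b].$$

*Proof* Otherwise, by compactness, some such $h$ has a zero of order at least $m+1$ at a point $x_0\in[b_0,b]$. The series $h(x_0x/b)$ obeys the same coefficient bounds and has such a zero at $b$. This gives $g\le\Gamma_{m+1}$, a contradiction. □

The second lemma identifies the recursion behind (2).

**Lemma 2** *Let $\lambda>0$ and $0<\vartheta<1$. Set $A_m=1$ and, for $k=m,\dots,1$,*
$$A_{k-1}=\begin{cases}\lambda A_k^{1+\vartheta}&\text{if $k$ is odd},\\ (\lambda A_k)^{1/(1-\vartheta)}&\text{if $k$ is even}.\end{cases} \tag{3}$$
*Then $A_0=\lambda^{\mu_m(\vartheta)}$. If (3) holds with $\ge$ in place of equality, then $A_0\ge\lambda^{\mu_m(\vartheta)}$.*

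*Proof* The recursion gives $A_k=\lambda^{\nu_k}$ with $\nu_m=0$. An odd step multiplies $1+\vartheta\nu_k$ by $1+\vartheta$, and an even step divides it by $1-\vartheta$. The last assertion holds because both right-hand sides of (3) increase with $A_k$. □

The following theorem compares one fixed strategy with all strategies that begin with another decision.

**Theorem 2** *Suppose $g>\Gamma_{m+1}$. For every problem in $\mathcal P(g)$, every $t\in S$, every feasible first decision $i\ne t_1$ and every $0<\varepsilon\le1/2$, the set*
$$E=\{x\in[b_0,b]:|V_i(x)-F_t(x)|\le\varepsilon\}$$
*satisfies $|E|\le C\varepsilon^{1/\mu}\log^C(1/\varepsilon)$.*

*Proof* We may assume $\mu<\infty$ and $\varepsilon<\kappa_0$. For $x\in E$, choose a strategy $s(x)$ attaining $V_i(x)$, and put
$$h_x=F_{s(x)}-F_t,\qquad T_k(x)=h_x^{(k)}(x)/k!.$$
Then $|T_0(x)|\le\varepsilon$, so Lemma 1 gives $\max_{1\le k\le m}|T_k(x)|\ge\kappa_0$. Since $F_{s(x)}\ge V_i$ everywhere,
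$$h_x(y)\ge-\varepsilon\quad\text{for all }x,y\in E. \tag{4}$$

*Step 1: classification of the points.* For $1\le k\le m$, let $d_k$ be the largest element of
$$\{0\}\cup\{2^{-j}:j=0,1,\dots,\ 2^{-j}\ge\varepsilon\}$$
that does not exceed $|T_k(x)|/\kappa_0$. Then $\max_kd_k=1$ and
$$\kappa_0d_k\le|T_k(x)|\le C\max\{d_k,\varepsilon\}.$$
Partition $E$ according to $d_1,\dots,d_m$ and the signs of $T_1(x),\dots,T_m(x)$. There are at most $C\log^m(1/\varepsilon)$ classes, so it suffices to bound one class $E'$.

Let $(A_0,\dots,A_m)$ be the least positive log-concave majorant of $(\varepsilon,d_1,\dots,d_{m-1},1)$. Put $A_{m+1}=1$ and $\rho_k=A_{k-1}/A_k$. Then
$$\varepsilon=A_0\le\dots\le A_m=1,\qquad \rho_1\le\dots\le\rho_{m+1}=1.$$
For $x\in E'$, we have
$$|T_k(x)|\le CA_k\quad(0\le k\le m), \tag{5}$$
$$|T_k(x)|\ge\kappa_0A_k\quad\text{if }1\le k\le m\text{ and }\rho_k<\rho_{k+1}. \tag{6}$$
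To see (6) for $k<m$, note that $k$ is a vertex of the majorant, so $A_k=d_k$. For $k=m$, the inequality $\rho_m<1$ implies $d_1,\dots,d_{m-1}<1$, and hence $d_m=1$.

Let $N_k$ be the least number of closed intervals of length $\rho_k$ that cover $E'$. In particular $N_{m+1}=1$.

*Step 2: counting strategies.* We claim that
$$N_k\le C\log^C(1/\varepsilon)\,A_{k-1}^{-\theta}\qquad(1\le k\le m+1). \tag{7}$$
This holds for $k=m+1$. If $\rho_k=\rho_{k+1}$, it follows from the case $k+1$, because $A_{k-1}\le A_k$. Suppose then that $\rho_k<\rho_{k+1}$.

Truncating $h_x$ after degree $n$ changes its derivatives of order at most $m$ by at most $Cn^mb^n$ on $[0,b]$. Take the least $n\ge1$ for which this bound is at most $\kappa_0A_{k-1}/2$. Then
$$n\le C\log(1/\varepsilon),\qquad p^n=b^{-\theta n}\le C(n^m/A_{k-1})^\theta .$$
By Assumption 1, there are at most $p^n$ possible truncations. By (5) and (6), the truncation $P$ of $h_x$ satisfies
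$$|P^{(k-1)}(x)|\le CA_{k-1},\qquad |P^{(k)}(x)|\ge\kappa_0A_k/2.$$
For a fixed polynomial $P$ of degree at most $n$, these inequalities define a union of at most $Cn$ intervals. By the mean value theorem, each has length at most $CA_{k-1}/A_k=C\rho_k$. This proves (7).

*Step 3: odd orders.* We claim that
$$N_k\le CN_{k+1}\quad\text{for odd }k\le m. \tag{8}$$
Let $K$ be a large integer constant. The claim is immediate if $\rho_{k+1}\le K^2\rho_k$, so assume the opposite.

Suppose that $x,y\in E'$ are at a distance $\rho\in[K\rho_k,\rho_{k+1}/K]$. The monotonicity of the $\rho_j$ gives
$$A_j\rho^j\le A_k\rho^k/K\quad\text{for }0\le j\le m+1,\ j\ne k.$$
Taylor's theorem, (5), and the bound $|h_x^{(m+1)}|\le C$ on $[0,b]$ now yield
$$h_x(y)+\varepsilon\le T_k(x)(y-x)^k+(C/K)A_k\rho^k.$$
The sign of $T_k$ is constant on $E'$, and $k$ is odd. After exchanging $x$ and $y$ if necessary, (6) shows that the first term on the right is at most $-\kappa_0A_k\rho^k$. For large $K$, this contradicts (4).

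Thus no such distance occurs. The part of $E'$ in any interval of length $\rho_{k+1}/K$ therefore has diameter at most $K\rho_k$. Hence $N_k\le K^2N_{k+1}$.

*Step 4: the recursion.* We have $|E'|\le\rho_kN_k$ for every $k$. If $m=1$, then (8) already gives $|E'|\le C\varepsilon$.

Otherwise $\theta<1$. For a suitable $G=C\log^C(1/\varepsilon)$, inequalities (7) and (8) give
$$|E'|\le G\,\frac{A_{k-1}}{A_k^{1+\theta}}\quad(k\text{ odd}),\qquad
|E'|\le G\,\frac{A_{k-1}^{1-\theta}}{A_k}\quad(k\text{ even}).$$
If $|E'|>0$, Lemma 2 with $\lambda=|E'|/G$ gives $\varepsilon=A_0\ge(|E'|/G)^\mu$, as required. □

## 4 Construction of an Infinite Horizon Problem That Attains the Bound

We now build a problem for which the recursion in Step 4 is essentially an equality. Decision 1 leads to a fixed cost sequence. After decision 0, the later decisions spell out a discount factor $y$, one digit at a time, and the costs are adjusted to bring the two first decisions close to a tie at $y$.

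Each adjustment may use only the digits already spelled out, and it must be paid for with later, more heavily discounted costs. The next lemma gives its price.

**Lemma 3** *There is a constant $C$ with the following property. Let $n\ge1$, and let $w_1,\dots,w_m\in[b_0,b]$ satisfy $b-w_k\le C^{-1}n^{-2m}$. For any reals $e_1,\dots,e_m$, there is a unique linear combination $\psi$ of $x^n,\dots,x^{n+m-1}$ such that*
$$\psi^{(k-1)}(w_k)=e_k\qquad(1\le k\le m).$$
*Its coefficients have absolute value at most $Cn^mb^{-n}\max_k|e_k|$.*

*Proof* See the Appendix. □

**Theorem 3** *Suppose $g<\Gamma_m$. There are a problem in $\mathcal P(g)$, a constant $\kappa>0$, numbers $\varepsilon_L\downarrow0$, and intervals $I_L\subset[b_0,b]$ converging to $b$, defined for all large integers $L$, with the following properties.*

*(i) The feasible strategies are all those with $s_1\in\{0,1\}$. Those with $s_1=1$ share one cost sequence, which satisfies $|a_n|\le1/2-\kappa$ for $n\ge1$.*

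*(ii) On $I_L$, we have $\varepsilon_L\le V_1-V_0\le2\varepsilon_L$.*

*(iii) As $L\to\infty$, we have $\log|I_L|/\log\varepsilon_L\to1/\mu$ and $\log\varepsilon_{L+1}/\log\varepsilon_L\to1$.*

*Proof* *Step 1: a base series.* Take a series in the definition of $\Gamma_m$ whose constant term exceeds $g$ in absolute value, and scale that absolute value down to $g$. Add a small multiple of $x(x-b)^m$ and change the sign, if necessary. We obtain a series $H$ with
$$|H(0)|=g,\qquad \sup_{n\ge1}|H_n|<1,\qquad H(b)=\dots=H^{(m-1)}(b)=0,\qquad(-1)^mH^{(m)}(b)>0.$$
Choose an interval $W=[b_1,b]\subset[b_0,b]$, with $b_1<b$, and $\kappa>0$ so that $|H_n|\le1-2\kappa$ for $n\ge1$ and
$$C^{-1}\le(-1)^m(H+\varphi)^{(m)}\le C\quad\text{on }W \tag{9}$$
for every series $\varphi$ with coefficients in $[-\kappa,\kappa]$. In particular, $H\ge0$ on $W$.

If $m=1$, let $F_s=-H/2$ when $s_1=0$ and $F_s=H/2$ when $s_1=1$. The theorem then holds with $\varepsilon_L=4^{-L}$ and $I_L=\{x\in W:\varepsilon_L\le H(x)\le2\varepsilon_L\}$.

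Assume from now on that $m\ge2$. We will set
$$F_s=-H/2\quad(s_1=1),\qquad F_s=H/2+\varphi_s\quad(s_1=0), \tag{10}$$
where $\varphi_s(0)=0$ and the coefficients of $\varphi_s$ lie in $[-\kappa,\kappa]$. This ensures Assumptions 2 and 3 and property (i).

*Step 2: scales.* Let $J>0$ be a constant to be chosen in Step 4. For large $L$, put
$$\lambda=4^{-L},\quad\eta=L^{-J},\quad\delta=\eta\lambda,\quad\vartheta=\min\{\theta,1-1/L\},\quad I_L=[b-2\delta,b-\delta].$$
Define $A_k$ by (3), and put $\rho_k=A_{k-1}/A_k$ and $\varepsilon_L=A_0=\lambda^{\mu_m(\vartheta)}$. From (3),
$$\rho_k=\lambda A_k^\vartheta\quad(k\text{ odd}),\qquad \rho_k=\rho_{k-1}=\lambda A_{k-1}^\vartheta\quad(k\text{ even}). \tag{11}$$
Thus $\rho_1\le\dots\le\rho_m\le\lambda$ and $A_k=\rho_{k+1}\cdots\rho_m$.

The sequence $\varepsilon_L$ decreases. Also $\varepsilon_L/\delta^m\to0$, because $\mu_m(\vartheta)-m$ is positive and nondecreasing in $L$. Property (iii) is clear when $\theta<1$. When $\theta\ge1$, it follows from $\mu_m(1-1/L)\sim2^{\lceil m/2\rceil}L^{\lfloor m/2\rfloor}$.

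*Step 3: the adjustments.* Fix a prefix-free binary code for the large integers, in which the word for $L$ has length $\ell$ with $1\le\ell\le C\log L$. Consider a strategy consisting of the decision 0, the word for $L$, and then digits $\sigma_1,\sigma_2,\ldots\in\{0,\dots,p-1\}$. Put
$$z_j=b-2\delta+\delta\sum_{i=1}^{mj}\sigma_ip^{-i},\qquad y=\lim_{j\to\infty}z_j .$$
Every $y\in I_L$ arises in this way, and $|z_j-y|\le\delta p^{-mj}$.

Let $j_k$ be the least integer $j\ge0$ with $\lambda p^{-mj}\le\rho_k$. By (11), $j_k$ is nonincreasing in $k$, and $j_k=j_{k-1}$ for even $k$. If $m$ is odd, then $j_m=0$. Define the interpolation points
$$w_k(j)=z_{\min\{j,j_k\}},$$
except that $w_m(j)=b$ for all $j$ when $m$ is odd. In every case,
$$|w_k(j)-y|\le R_k(j):=2\eta\max\{\lambda p^{-mj},\rho_k\}.$$
The bound $R_k(j)$ is nondecreasing in $k$ and nonincreasing in $j$.

Start with $f_{-1}=H$. For $j=0,\dots,j_1$, use Lemma 3 with $n=\ell+mj$ to choose $\psi_j$ so that $f_j=f_{j-1}+\psi_j$ satisfies
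$$f_j^{(k-1)}(w_k(j))=0\qquad(1\le k\le m). \tag{12}$$
Since $\rho_1\ge A_0$, we have $j_1\le CL\mu_m(\vartheta)$. Hence $n\le L^C$, with $C$ independent of $J$. All the points lie within $2\cdot4^{-L}$ of $b$, so Lemma 3 applies for large $L$. Different $\psi_j$ use disjoint sets of powers of $x$.

*Step 4: the size of the adjustments.* We prove by induction that the coefficients of $\psi_j$ are at most $1/L$ in absolute value. Once this is known through stage $j$, (9) applies to $f_j$ for large $L$. Integrating successively from $w_m(j),w_{m-1}(j),\dots,w_k(j)$ then gives
$$|f_j^{(k-1)}(x)|\le C\prod_{i=k}^mR_i(j)\quad\text{if }x\in W\text{ and }|x-y|\le R_k(j). \tag{13}$$

The data interpolated by $\psi_j$ are $e_k=-f_{j-1}^{(k-1)}(w_k(j))$. We claim that
$$\max_k|e_k|\le C\eta\,b^{mj}. \tag{14}$$
For $j=0$, this follows from $H^{(k-1)}(b)=0$ and $b-w_k(0)\le2\delta$.

For $j\ge1$, let $K$ be the largest index with $j_K\ge j$. This index is even. For $k>K$, the interpolation point does not move at stage $j$, so $e_k=0$, and moreover $R_k(j-1)=2\eta\rho_k$.

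Put $q=p^{-m(j-1)}$. Since $j-1<j_K$, we have $\lambda q>\rho_K$. Thus $R_K(j-1)=2\eta\lambda q$, and (11) gives $q>A_{K-1}^\vartheta$. For $k\le K$, apply (13) at stage $j-1$ and then (3):
$$|e_k|\le C\eta\,q\lambda A_K=C\eta\,qA_{K-1}^{1-\vartheta}\le C\eta\,q^{1/\vartheta}\le C\eta\,q^{1/\theta}=C\eta\,b^{m(j-1)}.$$
This proves (14).

By Lemma 3, the coefficients of $\psi_j$ are bounded by
$$C(\ell+mj)^mb^{-\ell}\eta\le L^{C_1-J},$$
where $C_1$ does not depend on $J$, $L$ or $j$. The choice $J=C_1+1$ closes the induction.

*Step 5: values and signs.* Write $f=f_{j_1}$ and $w_k=w_k(j_1)$. For large $L$, (13) gives
$$f(y)\le C\eta^m\rho_1\cdots\rho_m\le\varepsilon_L/2. \tag{15}$$

Let $m'=2\lfloor m/2\rfloor$. By (9), and by $f^{(m-1)}(b)=0$ when $m$ is odd,
$$f^{(m')}(x)\ge C^{-1}(b-x)^{m-m'}\quad\text{on }W.$$
For even $k\le m'$, both $f^{(k-1)}$ and $f^{(k-2)}$ vanish at $w_k=w_{k-1}$. Hence $f^{(k)}\ge0$ on $W$ implies that $f^{(k-2)}\ge0$ on $W$, and that $f^{(k-1)}\ge0$ on $[w_k,b]$. Descending from $k=m'$, we obtain
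$$f\ge0\quad\text{on }W. \tag{16}$$
We also obtain that all derivatives of order less than $m'$ are nonnegative at $b-\delta$. Taylor's formula at that point gives, for $x\in[b-\delta/2,b]$ and large $L$,
$$f(x)\ge\int_{b-\delta}^{b-3\delta/4}\frac{(x-\xi)^{m'-1}}{(m'-1)!}f^{(m')}(\xi)\,d\xi\ge C^{-1}\delta^m\ge2\varepsilon_L. \tag{17}$$

*Step 6: the problem.* For the strategy of Step 3, define
$$\varphi_s(x)=\sum_{j=0}^{j_1}\psi_j(x)-2\varepsilon_L(x/b)^\ell .$$
We retain only those $L$ large enough for all the preceding estimates and for these coefficients to lie in $[-\kappa,\kappa]$. For every other strategy with $s_1=0$, let $\varphi_s=0$.

The coefficient of $x^n$ in $\varphi_s$ is zero unless $s_2,\dots,s_{n+1}$ begins with a retained code word. In that case it is determined by the word and by $\sigma_1,\dots,\sigma_{n-\ell}$. Thus Assumption 1 holds.

By (10), $V_0-V_1=\min_s(H+\varphi_s)$. Fix $y\in I_L$. Since $(y/b)^\ell\ge3/4$ for large $L$, (15) shows that a strategy spelling out $L$ and $y$ has $(H+\varphi_s)(y)\le-\varepsilon_L$.

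It remains to bound $(H+\varphi_s)(y)$ from below for every $s$ with $s_1=0$.

- If $s$ has code $L'\ge L$, the value is at least $-2\varepsilon_{L'}\ge-2\varepsilon_L$, by (16).
- If $s$ has code $L'<L$, then $b-y\le2|I_L|\le|I_{L'}|/2$, so the value is nonnegative by (17).
- If $s$ has no code word, the value is $H(y)\ge0$.

This proves (ii). □

## 5 An Algorithm for the First Decision, a Matching Lower Bound, and a Numerical Illustration

The upper bound in Theorem 1 is attained by standard breadth-first branch and bound. For a feasible node $u$ of level $n$, let $F_u$ be the common truncation after degree $n$ of the series $F_s$ with $s$ passing through $u$. Put $\tau_n=\beta^{n+1}/(1-\beta)$, so that $|F_s(\beta)-F_u(\beta)|\le\tau_n/2$.

**Algorithm 1** Branch and Bound for the First Decision

**Require:** $\beta$ and $\varepsilon\ge0$. Set $n=0$, and let $U_{-1}$ consist of the empty string.

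1. Query all children of the nodes in $U_{n-1}$. Let $u^*$ minimize $F_u(\beta)$ among the feasible children.
2. Let $U_n$ consist of the feasible children $u$ with $F_u(\beta)\le F_{u^*}(\beta)+\tau_n$.
3. If $\tau_n\le\varepsilon$, or all nodes of $U_n$ have the same first decision, return the first decision of $u^*$. Otherwise increase $n$ by one and go to step 1.

**Proposition 1** *Algorithm 1 is $\varepsilon$-admissible. If $g>\Gamma_{m+1}$, its expected number of queries on any problem in $\mathcal P(g)$ is at most*
$$p+C\sum_{n\ge0:\ b^{n+1}>(1-b)\varepsilon}(n+1)^C\,b^{-n(\theta-1/\mu)}. \tag{18}$$

*Proof* The level $n$ node $u$ of an optimal strategy satisfies
$$F_u(\beta)\le V(\beta)+\tau_n/2\le F_{u^*}(\beta)+\tau_n.$$
By induction, it belongs to $U_n$. Consequently, every strategy through $u^*$ has value at most $V(\beta)+\tau_n$, and every strategy through a node of $U_n$ has value at most $V(\beta)+2\tau_n$. Both stopping rules are therefore correct. The algorithm stops if $\varepsilon>0$ or if the optimal first decision is unique.

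For each feasible node $u$, fix a strategy $t(u)\in S$ through it. Suppose that $u\in U_n$ and that the algorithm does not stop at level $n$. Then $b^{n+1}>(1-b)\varepsilon$, and $U_n$ contains a node whose first decision $i$ differs from that of $u$. Hence
$$|V_i(\beta)-F_{t(u)}(\beta)|\le2\tau_n\le Cb^n.$$
By Theorem 2 and a union bound over $i$, this has probability at most $C(n+1)^Cb^{n/\mu}$. There are at most $p^{n+1}=p\,b^{-\theta n}$ nodes of level $n$, and expanding one takes $p$ queries. Summation gives (18). □

For the lower bound, we combine Theorem 3 with the usual sensitivity argument for decision trees [8].

**Proposition 2** *Suppose $g<\Gamma_m$ and $0\le\varepsilon<\varepsilon_L$. On the problem of Theorem 3, every $\varepsilon$-admissible algorithm makes at least*
$$\varepsilon_L^{-(\theta-1/\mu)+o(1)}$$
*queries in expectation, where $o(1)\to0$ as $L\to\infty$, uniformly in $\varepsilon$ and the algorithm. This remains true if one query reveals all the costs along an infinite strategy.*

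*Proof* Fix $\beta\in I_L$. By Theorem 3(ii), only decision 0 is $\varepsilon$-optimal. Let $n$ be the largest integer with $\kappa\beta^n>3\varepsilon_L$. For large $L$, we have $n\ge1$. Since $I_L$ converges to $b$, we have $p^n=\varepsilon_L^{-\theta+o(1)}$ uniformly on $I_L$.

Let $u$ be one of the $p^n$ nodes of level $n$ with first decision 1. Lower the coefficient $a_n$ at $u$ by $\kappa$. By Theorem 3(i), the new problem belongs to $\mathcal P(g)$. Its value $V_1(\beta)$ is below $V_0(\beta)-\varepsilon_L$, so only decision 1 is now $\varepsilon$-optimal.

The algorithm returns 0 with probability at least $2/3$ on the original problem and at most $1/3$ on the new one. With the same random choices, the two runs agree until a query reveals the cost at $u$. That cost is therefore revealed with probability at least $1/3$ on the original problem.

A query of either kind reveals at most one node of level $n$. The expected number of queries at $\beta$ is thus at least $p^n/3$. Finally, $\beta\in I_L$ has probability $\varepsilon_L^{1/\mu+o(1)}$. □

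*Proof of Theorem 1* The sum (18) gives the upper bound on the exponent. It converges for $\varepsilon=0$ if $\theta\mu<1$.

The lower bound on the exponent is trivial if $\theta\mu\le1$, so suppose $\theta\mu>1$. For small $\varepsilon>0$, apply Proposition 2 with the largest $L$ such that $\varepsilon_L>\varepsilon$. By Theorem 3(iii), $\varepsilon_L=\varepsilon^{1+o(1)}$, which gives the matching exponent. For $\varepsilon=0$, Proposition 2 applies for every large $L$, so the expectation is infinite.

In this problem, $V_1=F_t$ for any $t$ with $t_1=1$. If $\mu<\infty$, Theorem 2 therefore shows that $\{V_0=V_1\}$ has measure zero in $[b_0,b]$. □

To illustrate the result, we need estimates of $\Gamma_k$. A zero of order $k$ at $b$ gives $\sum_nh_nP(n)b^n=0$ for every polynomial $P$ of degree less than $k$. Hence
$$\Gamma_k\le\sum_{n\ge1}|P(n)|b^n\quad\text{whenever }\deg P<k\text{ and }|P(0)|=1. \tag{19}$$
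The choice $P(n)=\binom{n-1}{k-1}$ gives $\Gamma_k\le(b/(1-b))^k$. The function $((b-x)/(1-bx))^k$ is bounded by one on the unit disc, so $\Gamma_k\ge b^k$.

*Example 1* Let $p=2$ and $b=1/4$, so exhaustive search has exponent $\theta=1/2$. Since $4^{-k}\le\Gamma_k\le3^{-k}$, Theorem 1 gives the following values.

| Separation $g$ | $m$ | $\mu$ | Optimal exponent | $Q(0)$ |
|---|---|---|---|---|
| $1/5$ | 1 | 1 | $0$ | finite |
| $1/20$ | 2 | 4 | $1/4$ | infinite |
| $1/70$ | 3 | 7 | $5/14$ | infinite |

*Example 2* Let $p=2$ and $b=6/11$, the discount factor of the numerical experiment in [7]. Then $\theta\approx1.14$. Inequality (19) with $P(n)=1-n/3$ gives $\Gamma_2\le0.6056\ldots$. Equality is attained by a series $h_0-x-x^2+h_3x^3+\sum_{n\ge4}x^n$ with $h_3\approx0.26$. The optimal exponent is $\theta-1\approx0.14$ for $g>\Gamma_2$, and it jumps to $\theta$ for $g<\Gamma_2$. For comparison, the grid of [7] needs on the order of $\varepsilon^{-1.81}$ points at this discount factor to reduce its error bound to $\varepsilon$.

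## 6 Discussion

The condition $\theta\mu<1$ holds exactly when $\theta<\theta_m$, where $\theta_m\in(0,1]$ solves
$$(1+\theta)^{\lceil m/2\rceil}=2(1-\theta)^{\lfloor m/2\rfloor}.$$
The first four values are $1$, $1/3$, $\sqrt5-2$ and $3-2\sqrt2$. For binary decisions, no algorithm has finite expected work throughout $\mathcal P(g)$ once $b>1/8$ and $g<\Gamma_2$.

For $p=2$, our hard problem is unconstrained. Each value of the extended objective of [7] is then determined by the costs of at most two known strategies. Proposition 2 therefore applies to every admissible method that works by sampling that objective.

The grid algorithm of [7] has infinite expected work even when $Q(0)$ is finite. Take the binary problem with $F_s=\pm H/2$ according to the first decision. The objective is constant on each of the two subintervals being compared, so the stopping test can succeed at spacing $\Delta$ only if
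$$M(\Delta/2)^\alpha<2B\beta|H(\beta)|.$$
The Hölder parameters of [7] satisfy $M\ge4B$ and $\alpha\le1$. Hence $\Delta\le C(b-\beta)$, and the number of sample points is not integrable in $\beta$.

Assumption 3 enters the upper bounds only through Lemma 1. Suppose instead that strategies with different first decisions never have identical cost sequences. Their differences then form a compact family of nonzero series, so their zeros in $[b_0,b]$ have order at most some $m$. Theorem 2 and Proposition 1 hold for that $m$, with constants that depend on the problem.

We have not treated the exceptional separations $g=\Gamma_k$ in general, or decided whether $Q(0)$ is finite when $\theta\mu=1$. Theorems 2 and 3 give the sharp tail exponent of $|V_0-V_1|$ when one first decision leads to a fixed cost sequence. We do not determine that exponent when both lead to many. Theorem 1 covers such problems nonetheless, because the expected work is counted one node at a time.

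## 7 Conclusion

For IHO problems with separated first period costs, and outside one sequence of separations, we have found the exact exponent of the expected work at a random interest rate. Although two competing strategies have contact of order at most $m$, the minimum over a tree of strategies can produce near ties as if the order were $\mu$, and no larger order is possible. Branch and bound attains the resulting exponent. When $1<\theta\mu<\infty$, the optimal first decision can be unique almost surely while every admissible algorithm needs infinite expected work to find it.

## Appendix

*Proof of Lemma 3.* Let $\mathbf M(w)$ be the matrix that maps the coefficients of $\psi$ to $(\psi^{(k-1)}(w_k))_{k=1}^m$. We use maximum norms, and write $\mathbf b=(b,\dots,b)$.

When $w=\mathbf b$, a solution is $\psi=x^nP$, where $P$ is the Taylor polynomial of degree $m-1$ at $b$ of
$$x^{-n}\sum_{k=1}^me_k\frac{(x-b)^{k-1}}{(k-1)!}.$$
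Thus $\mathbf M(\mathbf b)$ is invertible, and $\|\mathbf M(\mathbf b)^{-1}\|\le Cn^{m-1}b^{-n}$.

On $[0,b]$, the derivatives of order at most $m$ of $x^n,\dots,x^{n+m-1}$ are bounded by $Cn^mb^n$. Therefore
$$\big\|\mathbf M(\mathbf b)^{-1}\big(\mathbf M(w)-\mathbf M(\mathbf b)\big)\big\|\le Cn^{2m-1}\max_k(b-w_k).$$
This is at most $1/2$ if the constant in the lemma is large enough. The Neumann series then shows that $\mathbf M(w)$ is invertible, with $\|\mathbf M(w)^{-1}\|\le2\|\mathbf M(\mathbf b)^{-1}\|$. □

## References

1. Bean, J.C., Smith, R.L.: Conditions for the existence of planning horizons. Mathematics of Operations Research **9**, 391–401 (1984)
2. Beaucoup, F., Borwein, P., Boyd, D.W., Pinner, C.: Multiple roots of $[-1,1]$ power series. Journal of the London Mathematical Society **57**, 135–147 (1998)
3. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing **35**, 855–881 (2006)
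4. Davis, P.J.: Interpolation and Approximation. Blaisdell, New York (1963)
5. Hochman, M.: On self-similar sets with overlaps and inverse theorems for entropy. Annals of Mathematics **180**, 773–822 (2014)
6. Hren, J.F., Munos, R.: Optimistic planning of deterministic systems. In: Recent Advances in Reinforcement Learning, Lecture Notes in Computer Science 5323, pp. 151–164. Springer (2008)
7. Kiatsupaibul, S., Smith, R.L., Zabinsky, Z.B.: Solving infinite horizon optimization problems through analysis of a one-dimensional global optimization problem. Journal of Global Optimization **66**, 711–727 (2016)
8. Nisan, N.: CREW PRAMs and decision trees. SIAM Journal on Computing **20**, 999–1007 (1991)
9. Ryan, S.M., Bean, J.C.: Degeneracy in infinite horizon optimization. Mathematical Programming **43**, 305–316 (1989)
10. Ryan, S.M., Bean, J.C., Smith, R.L.: A tie-breaking rule for discrete infinite horizon optimization. Operations Research **40**, S117–S126 (1992)
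11. Shmerkin, P., Solomyak, B.: Zeros of $\{-1,0,1\}$ power series and connectedness loci for self-affine sets. Experimental Mathematics **15**, 499–511 (2006)
12. Solomyak, B.: On the random series $\sum\pm\lambda^n$ (an Erdős problem). Annals of Mathematics **142**, 611–625 (1995)
13. Spielman, D.A., Teng, S.H.: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. Journal of the ACM **51**, 385–463 (2004)
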